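# Gaussian Optimal Transport Is Universal for Non-Quadratic Separable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) between Gaussians has a closed-form solution for the quadratic cost. We study the costs $\sum_k\phi(y_k-x_k)$, where $\phi\ge0$ is a fixed convex function of polynomial growth, and show that every non-quadratic choice is universal. Any OT problem whose marginals and bounded cost are given by Boolean circuits reduces in polynomial time, at inverse-polynomial accuracy, to OT between two explicit Gaussians. Approximating the Gaussian optimal value within some constant factor $1+\varepsilon$ is NP-hard, even for sparse covariances of bounded condition number. When $\phi$ is even, both Gaussians can be centered. In particular, for all $1\le p,q<\infty$ with $q\ne2$, the $p$-Wasserstein distance between centered Gaussians in the $\ell_q$ norm has no polynomial-time approximation scheme unless P = NP. Finally, assume one-way permutations secure against polynomial-size circuits. Then there are polynomially conditioned Gaussians for which no polynomial-size, finite-precision network predicts the OT map asymptotically better than a constant, in either direction.

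## 1 Introduction

Neural OT solvers aim to handle high-dimensional distributions and costs adapted to the application. The neural characteristic flow of Park et al. (2025) pursues both goals. It represents the solution of a Hamilton–Jacobi (HJ) equation by one network and reads the forward and backward maps from its characteristics. The method is formulated for general strictly convex costs. Its stability theorem treats Gaussian marginals and the quadratic cost, with a quadratic ansatz for the solution.

A natural first step toward a theory for general costs is to keep the marginals Gaussian and change the cost. There is then nothing to estimate, since the input consists of two means and two covariance matrices. Both distributions are smooth, log-concave and easy to sample. Can the optimal value be computed efficiently? Does a small network for the optimal map exist at all?

**Contributions.** We answer both questions negatively, under standard complexity assumptions, for every fixed non-quadratic separable convex cost of polynomial growth. Theorem 5.1 shows that the Gaussian problem contains every circuit-described OT problem with bounded cost, up to inverse-polynomial error. Theorem 5.2 gives NP-hardness at constant relative error for well-conditioned Gaussians, and Corollary 5.3 transfers it to Wasserstein distances in $\ell_q$, $q\neq 2$. Theorem 5.5 rules out polynomial-size networks on polynomially conditioned instances, assuming one-way permutations. These are worst-case results. Table 1 compares them with earlier hardness results.

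| Reference | Marginals | Accuracy | Conclusion |
|---|---|---|---|
| Taşkesen et al. (2023a,b) | A product measure and two atoms | Exponentially small | #P-hard |
| Altschuler & Boix-Adserà (2021, 2022) | Many discrete measures | Inverse polynomial | NP-hard (randomized reductions) |
| **Theorem 5.1** | Two Gaussians | Inverse polynomial | Universal |
| **Theorem 5.2** | Two well-conditioned Gaussians | Constant relative error | NP-hard |

*Table 1: Hardness results for OT. The last two rows hold for every non-quadratic cost satisfying Assumption 2.1.*

## 2 Preliminary

### 2.1 Optimal Transport with Separable Costs

**Assumption 2.1.** The function $\phi:\mathbb R\to[0,\infty)$ is convex, and $\phi(t)\le C(1+|t|)^\alpha$ for some $C,\alpha>0$.

This assumption is in force throughout. We call $\phi$ *non-quadratic* if it is not a polynomial of degree at most two. Examples include $|t|^q$ for $q\in[1,\infty)\setminus\{2\}$, the Huber function, and $t^2+10^{-9}t^4$. We set

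$$\ell(z)=\sum_{k=1}^d\phi(z_k),\qquad W_\phi(\mu,\nu)=\min_{X\sim\mu,\ Y\sim\nu}\mathbb E\,\ell(Y-X).$$

The minimum is over all couplings, which need not be jointly Gaussian. The function $\phi$ is fixed and is not part of the input. Constants $C$ and polynomial bounds may depend on it. We use the convention $\operatorname{sgn}0=1$.

### 2.2 Gaussian Marginals

Let $\mu=N(b_\mu,\Sigma_\mu)$ and $\nu=N(b_\nu,\Sigma_\nu)$ be nondegenerate, with rational parameters. For $\phi(t)=t^2$, the optimal map is affine and

$$W_\phi(\mu,\nu)=|b_\mu-b_\nu|^2+\operatorname{Tr}\Big(\Sigma_\mu+\Sigma_\nu-2\big(\Sigma_\mu^{1/2}\Sigma_\nu\Sigma_\mu^{1/2}\big)^{1/2}\Big)\tag{1}$$

(Dowson & Landau, 1982; Olkin & Pukelsheim, 1982). This settles every quadratic $\phi$, because affine terms do not depend on the coupling.

For strictly convex $\phi$, the optimal coupling is unique and is induced by a map $T^*$ (Ambrosio et al., 2008, Theorem 6.2.4). HJ-based methods approximate it by

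$$\widehat T(x)=x+\nabla h\big(\nabla u_\theta(x,0)\big),\tag{2}$$

where $h$ is the Legendre transform of $\ell$ and $u_\theta$ is a network.

## 3 Related Works

Taşkesen et al. (2023a,b) prove #P-hardness of OT between a product measure and a two-point measure. Their results concern exponentially small error. Altschuler & Boix-Adserà (2021, 2022) prove hardness of approximation for multimarginal OT and barycenters, where the number of marginals grows. Beigi et al. (2025) ask when maps of small or optimal cost can be evaluated in time polynomial in the dimension. For separable costs and product sources, they approach the cost of the Knothe–Rosenblatt coupling. Dandapanthula et al. (2025) study closed forms for quadratic transport and alignment of Gaussians. We know of no earlier NP-hardness result for OT between two explicitly given Gaussians.

Our proofs borrow several ideas. Smoothing a univariate function and extracting a monomial from its Taylor expansion is the mechanism of the universal approximation theorem of Leshno et al. (1993). That argument uses coefficients of both signs. Here all coefficients are positive and every sum is convex, so the cancellations must come from the marginal constraints. We also use the encoding of circuits by clauses (Tseitin, 1968), consequences of the PCP theorem (Arora et al., 1998), hard-core predicates (Goldreich & Levin, 1989), and the conditioning argument of Marton (1996).

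## 4 Ramp Costs on Gaussian Couplings

**Latent Couplings.** A *latent coupling* is a pair $(\xi,\eta)$ of standard Gaussian vectors with an arbitrary joint law. For a cost $c$, let $V(c)=\inf\mathbb E\,c(\xi,\eta)$, taken over latent couplings. A function is *split* if it has the form $f(\xi)+g(\eta)$. Its expectation is the same under all latent couplings.

A *form* is an affine function of $(\xi,\eta)$ with rational coefficients. Its *size* is the sum of the absolute values of its coefficients, including the constant term. Let $\sigma(t)=\min\{1,\max\{t,0\}\}$. A *ramp cost* with $J$ ramps is a rational constant plus $\sum_{j=1}^J\sigma(L_j)$, where the $L_j$ are forms.

Let $G$ depend on $(\xi,\eta)$ and on auxiliary coordinates $(\xi',\eta')$. We say that $G$ *represents $c$ within $\delta$* if:

1. $\mathbb EG\ge\mathbb Ec-\delta$ for every latent coupling of $(\xi,\xi')$ and $(\eta,\eta')$.
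2. There is a conditional law of $(\xi',\eta')$ given $(\xi,\eta)$, with both conditional marginals standard Gaussian, under which $\mathbb EG\le\mathbb Ec+\delta$ for every latent coupling $(\xi,\eta)$.

The extension in item 2 is again a latent coupling, so $|V(G)-V(c)|\le\delta$. Representations can be added by using separate auxiliary blocks, drawn conditionally independently. Their errors then add.

**Simulation by Gaussians.** We construct Gaussians as the laws of

$$X=P\xi+\tau\zeta,\qquad Y=b+Q\eta+\tau\zeta'.\tag{3}$$

Here $(\xi,\zeta)$ and $(\eta,\zeta')$ are standard Gaussian, and $\xi,\eta$ include all auxiliary coordinates. Any coupling of $X$ and $Y$ has a *lift* satisfying (3): draw $(\xi,\zeta)$ conditionally on $X$, and independently draw $(\eta,\zeta')$ conditionally on $Y$.

**Proposition 4.1 (Simulation of ramp costs).** *Let $\phi$ be non-quadratic, $B\ge1$ and $\delta\in(0,1)$. There are an integer $N$ and a weight $\omega>0$, depending only on $\phi,B,\delta$, with $N,\omega,1/\omega\le\mathrm{poly}(B/\delta)$ and the following property.*

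*Let $c$ have $J$ ramps whose forms have size at most $B$. Choose a list of $k\ge0$ latent coordinates, with repetitions allowed. Put $d=NJ+k$, and choose a rational $0<\tau\le\min\{1,\delta J/(C\omega d)\}$. One can construct rational $P,Q,b$ with $d$ rows, each of $\ell_1$ norm at most $C$, in time polynomial in the input length and $B/\delta$. For some $\beta\in\mathbb R$, the laws $\mu,\nu$ in (3) satisfy:*

*(a) The lift of every coupling of $\mu,\nu$ has $\mathbb Ec\le\omega\,\mathbb E\ell(Y-X)-\beta+\delta J$.*

*(b) $|\omega W_\phi(\mu,\nu)-\beta-V(c)|\le\delta J$.*

*(c) Each listed coordinate $\xi_i$ or $\eta_i$ has its own marker coordinate, $X_j=\xi_i+\tau\zeta_j$ or $Y_j=\eta_i+\tau\zeta'_j$ respectively.*

The proof is in Appendix A.1 and rests on three observations. First, positive sums of $\phi$ approximate all cubic polynomials up to split terms. Second, the empirical correlation $\kappa$ of two large auxiliary blocks is essentially confined to $[-1,1]$, and its sign is free. Minimizing the cubic cost $L\kappa$ therefore produces the concave cost $-|L|$. Third, such concave costs and quadratic polynomials approximate ramps.

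**Boolean Constraints.** Let $\Psi(a,a',s)$ be a 3-CNF formula with $|\Psi|$ clauses, where $a,a'\in\{\pm1\}^n$ and $s$ is a vector of additional bits. Repeated literals and clauses are allowed. Let $c_\Psi(a,a')$ be the minimum over $s$ of the number of violated clauses.

**Proposition 4.2 (Encoding of clauses).** *For $\delta\in(0,1)$, one can construct in polynomial time a ramp cost $c$ that represents $c_\Psi(\operatorname{sgn}\xi,\operatorname{sgn}\eta)$ within $\delta|\Psi|$ and dominates it pointwise. It has at most $25|\Psi|$ ramps, whose forms have size $O(\delta^{-3})$.*

The proof is in Appendix A.2.

## 5 Theoretical Analyses

### 5.1 Universality

A *circuit OT problem* consists of Boolean circuits $S,S'$ on $\{\pm1\}^n$ and a circuit computing a cost $\Gamma$ with values in $[0,1]$. Its marginals are the laws of $S(a)$ and $S'(a')$ for uniform $a,a'$. We write $v$ for its optimal value.

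**Theorem 5.1 (Universality).** *Let $\phi$ be non-quadratic. Given a circuit OT problem of description length $s_0$ and $\varepsilon\in(0,1)$, one can construct in time $\mathrm{poly}(s_0/\varepsilon)$ two nondegenerate Gaussians $\mu,\nu$ and a number $\varepsilon'\ge1/\mathrm{poly}(s_0/\varepsilon)$ such that:*

*(i) If a coupling $(X,Y)$ of $\mu,\nu$ has cost at most $W_\phi(\mu,\nu)+\varepsilon'$, then*

$$\big(S(\operatorname{sgn}X_1,\dots,\operatorname{sgn}X_n),\ S'(\operatorname{sgn}Y_{n+1},\dots,\operatorname{sgn}Y_{2n})\big)$$

*has exactly the prescribed marginals and has $\Gamma$-cost at most $v+\varepsilon$.*

*(ii) If $\phi$ is computable in polynomial time, any estimate of $W_\phi(\mu,\nu)$ within $\varepsilon'$ yields, in polynomial time, an estimate of $v$ within $\varepsilon$.*

The proof is in Appendix A.3. No convexity or smoothness is required of $\Gamma$, and the marginals may be produced by arbitrary finite-precision generative models.

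### 5.2 Hardness of Approximation

Call a Gaussian *$K$-regular* if its covariance has spectrum in $[1/K,K]$ and at most $K$ nonzero entries per row, and its mean lies in $[-K,K]^d$.

**Theorem 5.2 (Hardness at constant accuracy).** *For every non-quadratic $\phi$, there are $K<\infty$ and $\varepsilon>0$ such that approximating $W_\phi(\mu,\nu)$ for $K$-regular Gaussians on $\mathbb R^d$ is NP-hard, either within additive error $\varepsilon d$ or within a factor $1+\varepsilon$. If $\phi$ is even, this remains true when both Gaussians are centered.*

Together with (1), this gives a dichotomy for all costs satisfying Assumption 2.1. The proof is in Appendix A.4.

Let $W_{p,q}(\mu,\nu)=\min(\mathbb E\|X-Y\|_q^p)^{1/p}$, where the minimum is over couplings.

**Corollary 5.3 (Wasserstein distances).** *Fix $1\le p,q<\infty$. If $q\ne2$, there are $K,\varepsilon>0$ such that approximating $W_{p,q}$ between centered $K$-regular Gaussians is NP-hard, either within $\varepsilon d^{1/q}$ or within a factor $1+\varepsilon$. If $q=2$, then $W_{p,2}=W_{2,2}+o(\sqrt d)$ uniformly over $K$-regular pairs, for each fixed $K$.*

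The proof is in Appendix A.5.

**Remark 5.4 (On the approximation factor).** Hardness for arbitrarily large factors should not be expected in general. Take $\phi=|t|^q$ with $q>2$ and centered marginals. By Jensen's inequality, replacing a coupling by the jointly Gaussian coupling with the same covariance multiplies its cost by at most $\mathbb E|g|^q$, where $g\sim N(0,1)$. Finding the best jointly Gaussian coupling is then a finite-dimensional convex program.

### 5.3 Network Size

A *circuit map* is a Boolean circuit that reads a fixed-point rounding of a vector and outputs a fixed-point vector. A polynomial-size network with efficiently computable activations, evaluated at polynomial precision, gives a polynomial-size circuit map. So does (2), when the activation derivatives and $\nabla h$ are also efficiently computable.

For an optimal coupling $(X,Y)$, the unexplained variance percentage (Korotin et al., 2021) is

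$$\mathrm{UVP}(\widehat T)=100\cdot\frac{\mathbb E|\widehat T(X)-Y|^2}{\operatorname{Tr}\Sigma_\nu}.$$

For strictly convex $\phi$, we have $Y=T^*(X)$. The constant map $\widehat T\equiv b_\nu$ scores $100$.

**Theorem 5.5 (Small networks do not beat a constant).** *Let $\phi$ be non-quadratic. Assume that one-way permutations of $\{\pm1\}^n$ secure against polynomial-size circuits exist. There is a sequence of Gaussian pairs, in dimensions $d\to\infty$, with bounded mean entries and covariance spectra in $[d^{-C},d^C]$, for which the following holds. For every choice of optimal couplings and every polynomial-size family of circuit maps,*

$$\liminf\mathrm{UVP}(\widehat T)\ge100 .$$

*The same conclusion holds for predicting $X$ from $Y$, normalized by $\operatorname{Tr}\Sigma_\mu$.*

The proof is in Appendix A.6. The circuit may depend arbitrarily on the two Gaussians. The conclusion is therefore independent of the loss function, the training time and the amount of data.

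## 6 Conclusion

Among separable convex costs of polynomial growth, only quadratic costs make the Gaussian OT problem tractable in the worst case, unless P = NP. Every other cost can simulate arbitrary circuit OT problems at inverse-polynomial accuracy. Dimension-polynomial guarantees for general-cost solvers therefore need hypotheses beyond smoothness and log-concavity of the marginals.

The constants in Theorem 5.2 are not optimized: $K$ is large and $\varepsilon$ is small. Theorems 5.1 and 5.5 use a nonzero target mean and polynomial condition numbers. We leave open the case of a standard Gaussian source with a separable cost, and the high-accuracy computation of Euclidean $W_{p,2}$ for $p\ne2$.

## A Proof

We use two elementary bounds throughout. Convexity and polynomial growth give

$$|\phi(s)-\phi(t)|\le C|s-t|(1+|s|+|t|)^\alpha.\tag{4}$$

By Minkowski's inequality, a form of size at most $B$ has $L^r$ norm at most $C_rB$ under every latent coupling. For a random variable, $\|\cdot\|_{L^r}$ denotes this norm.

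A *$\phi$-sum* is a function $F=\sum_j\phi(Z_j)$, where the $Z_j$ are forms and repetitions are allowed.

### A.1 Proof of Proposition 4.1

**Lemma A.1 (Triple products).** *Let $\phi$ be non-quadratic. Given $B\ge1$ and $\delta\in(0,1)$, there are $N_0$ and $\omega>0$, with $N_0,\omega,1/\omega\le\mathrm{poly}(B/\delta)$, such that the following holds. For any forms $L_1,L_2,L_3$ of size at most $B$, there are a $\phi$-sum $F$ with $N_0$ terms and a constant $\beta$ satisfying*

$$|\mathbb E(\omega F-\beta-L_1L_2L_3)|\le\delta$$

*under every latent coupling. The forms of $F$ have size at most $C$ and involve only variables occurring in the $L_i$.*

*Proof.* **Step 1.** We smooth $\phi$. For rational $\theta\in(0,1)$, let

$$\phi_\theta(t)=\int_{[0,1]^4}\phi\big(t+\theta(s_1+\dots+s_4)\big)\,ds .$$

This function is $C^4$. Its fourth derivative is a fourth difference quotient of $\phi$, so it has polynomial growth. If $\phi_\theta'''$ vanished identically for every $\theta$, then $\phi$ would be a pointwise limit of quadratic polynomials, hence quadratic. We can therefore fix rational $\theta,t_0$ such that $\Phi(t)=\phi_\theta(t_0+t)$ has $\Phi'''(0)\ne0$.

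**Step 2.** We extract a cube. Write a form of size at most $3B$ as $L=u(\xi)+v(\eta)$, with the constant term in $u$, and put $\bar L=u-v$. Choose a rational $\lambda$ with the sign of $\Phi'''(0)$ and $|\lambda|B\le1$. Taylor's formula gives

$$
\begin{aligned}
2\Phi(\lambda L)+\Phi(\lambda\bar L)+\Phi(-\lambda\bar L)
={}&4\Phi(0)+2\lambda\Phi'(0)(u+v)+2\lambda^2\Phi''(0)(u^2+v^2)\\
&+\tfrac13\Phi'''(0)\lambda^3L^3+R,
\end{aligned}\tag{5}
$$

where $\mathbb E|R|\le C\lambda^4B^4$. The first three terms on the right are split, and the coefficient of $L^3$ is positive.

**Step 3.** We discretize. Replace each integral defining $\Phi$ on the left of (5) by its Riemann sum on $M^4$ grid points. By (4), the expected error is at most $C/M$. We obtain a $\phi$-sum $F_L$ with $4M^4$ terms such that

$$\frac{3F_L}{\Phi'''(0)\lambda^3M^4}=L^3+\text{split}+R',\qquad \mathbb E|R'|\le C\Big(|\lambda|B^4+\frac1{M|\lambda|^3}\Big).$$

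Choose $|\lambda|$ of order $\delta/B^4$, and then $M$ of order $1/(\delta|\lambda|^3)$, so that $\mathbb E|R'|\le\delta$. Apply this construction to the four cubes in the identity

$$24L_1L_2L_3=\sum_{\substack{e\in\{\pm1\}^3\\e_1e_2e_3=1}}(e_1L_1+e_2L_2+e_3L_3)^3 .$$

The lemma follows with $N_0=16M^4$ and $\omega=(8\Phi'''(0)\lambda^3M^4)^{-1}$. The constant $\beta$ is the expectation of the split part. ∎

**Lemma A.2 (Ramps).** *Let $L$ have size at most $B$. Then $\sigma(L)$ is represented within $\delta$ by a rational constant plus a sum of triple products of forms. The number of products depends only on $B,\delta$. This number and the sizes of the forms are at most $\mathrm{poly}(B/\delta)$.*

*Proof.* **Step 1.** We represent $-|A|$ for a form $A$. Introduce blocks $\xi',\eta'\in\mathbb R^m$ and set $\kappa=\langle\xi',\eta'\rangle/m$. Under every latent coupling,

$$|\kappa|\le\frac{|\xi'|^2+|\eta'|^2}{2m}=1+\Delta,\qquad\|\Delta\|_{L^2}\le\sqrt{2/m}.$$

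Therefore

$$\mathbb E[A\kappa]\ge-\mathbb E|A|-\|A\|_{L^2}\sqrt{2/m}.$$

Conversely, draw $\xi'$ independently of $(\xi,\eta)$ and put $\eta'=-\operatorname{sgn}(A)\xi'$. Both blocks are conditionally standard Gaussian, and $\mathbb E[A\kappa]=-\mathbb E|A|$. Thus $A\kappa$, a sum of $m$ triple products, represents $-|A|$ within $C\operatorname{size}(A)/\sqrt m$.

**Step 2.** We write a ramp in terms of these costs. For positive integers $H,M$, let

$$U(t)=\sum_{|j|\le HM}|t-j/H|,\qquad u_0=M(HM+1).$$

At every grid point $j/H$ with $|j|\le HM$, we have $U(t)=Ht^2+u_0$. Between grid points, $U$ is affine. For $|t|>M$,

$$Ht^2+u_0-U(t)=H(|t|-M)^2-(|t|-M).$$

Hence, for all $t$,

$$|U(t)-Ht^2-u_0|\le\frac1{4H}+\frac{2Ht^4}{M^2}.$$

Since $2\sigma(t)=1+|t|-|t-1|$, it follows that

$$2\sigma(L)=1+u_0+HL^2-|L-1|-\sum_{0<|j|\le HM}|L-j/H|+R,$$

where $\mathbb E|R|\le1/H+CHB^4/M^2$.

The term $HL^2$ is a triple product with one constant factor. Apply Step 1 to each negative absolute value, using separate blocks. This adds an error of at most $CHM(B+M)/\sqrt m$. Choosing $H$, then $M$, then $m$ polynomially large proves the lemma. ∎

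**Lemma A.3 (Gaussian realization).** *Let $F=\sum_{j=1}^d\phi(Z_j)$ have forms of size at most $C$, and write $Z=b+Q\eta-P\xi$. For $0<\tau\le1$, every joint law satisfying (3) has*

$$|\mathbb E\ell(Y-X)-\mathbb EF|\le C\tau d.$$

*In particular, $|W_\phi(\mu,\nu)-V(F)|\le C\tau d$ for $\mu=N(0,PP^\top+\tau^2I)$ and $\nu=N(b,QQ^\top+\tau^2I)$.*

*Proof.* We have $Y_j-X_j=Z_j+\tau(\zeta'_j-\zeta_j)$. The first claim follows from (4) and Hölder's inequality. Every coupling of $\mu,\nu$ has a lift, and every latent coupling gives a coupling of $\mu,\nu$ after independent noise is added. This proves the second claim. ∎

*Proof of Proposition 4.1.* Apply Lemma A.2 to each ramp with error $\delta/4$ and separate auxiliary coordinates. Apply Lemma A.1 to all the resulting products, with common parameters chosen so that the additional error per ramp is at most $\delta/4$. The weight $\omega$ is then common to all terms, and each ramp produces the same number $N$ of terms.

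For each listed coordinate, append the split term $\phi(-\xi_i)$ or $\phi(\eta_i)$. We obtain a $\phi$-sum $F$ with $d$ terms and a constant $\beta$ such that $\omega F-\beta$ represents $c$ within $\delta J/2$. Lemma A.3 adds an error of at most $C\omega\tau d\le\delta J/2$, which gives (a) and (b). The appended terms give (c).

The construction uses only rational arithmetic and finitely many fixed data depending on $\phi$: the numbers $\theta,t_0$, the sign of $\Phi'''(0)$, and bounds for the constants. It therefore runs in polynomial time. ∎

### A.2 Proof of Proposition 4.2

The identities

$$1-\sigma(t)=\sigma(1-t),\qquad\sigma(r|t|-r')=\sigma(rt-r')+\sigma(-rt-r')\quad(r,r'\ge0)$$

show that all the costs below are ramp costs.

**Step 1.** We define the cost. Fix an integer $M\ge2$. For every Boolean variable $z$ of $\Psi$, introduce scalar auxiliary coordinates and the form

$$w_z=M(\eta'_z-\xi'_z).$$

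Its intended value is $2$ for true and $-2$ for false. The literals $z$ and $\neg z$ correspond to $w_z$ and $-w_z$. To a clause with literal forms $l_1,l_2,l_3$, assign

$$\sigma(-l_1-l_2-l_3-2)+\sum_{i=1}^3\big(1-\sigma(|l_i|-1)\big).\tag{6}$$

For each occurrence in this clause of an input bit $z=a_i$ or $z=a'_i$, let $x=\xi_i$ or $x=\eta_i$ respectively, and add

$$\sigma\big(M^2(|w_z|-2)\big)+\sigma(|x|-M)+\sigma\big(2-M(|x+Mw_z|-2M)\big).\tag{7}$$

Each clause uses at most $25$ ramps of size $O(M^3)$, and its total cost lies in $[0,13]$. Let $c$ be the sum over the clauses.

**Step 2.** We prove the pointwise lower bound. Suppose the total cost of a clause is less than $1$. By (6), every $|l_i|>1$, and the three forms cannot all be negative. For an input bit, (7) gives

$$M|w_z|<2M+1/M,\qquad|x|<2M,\qquad|x+Mw_z|>2M+1/M.$$

Thus $x$ and $w_z$ have the same sign. The clause is therefore satisfied by $a=\operatorname{sgn}\xi$, $a'=\operatorname{sgn}\eta$ and $s_z=\operatorname{sgn}w_z$. Summing over the clauses gives $c\ge c_\Psi(\operatorname{sgn}\xi,\operatorname{sgn}\eta)$.

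**Step 3.** We construct the extension. Given $(\xi,\eta)$, choose an assignment $(e_z)$ that has these input signs and attains $c_\Psi$. The total variation distance between $N(2e_z/M,1)$ and $N(0,1)$ is at most $1/M$. A maximal coupling therefore gives standard Gaussians $\xi'_z,\eta'_z$ with $w_z=2e_z$, except with probability at most $1/M$. Draw these pairs conditionally independently.

When the three literal forms take their intended values, (6) equals the indicator that the clause is violated. Expression (7) then vanishes whenever $2/M\le|x|\le M$, a condition that fails with probability at most $3/M$. Each clause thus has the intended cost except with probability at most $12/M$. The expected excess is at most $156|\Psi|/M$. Taking $M=\lceil156/\delta\rceil$ completes the proof. ∎

### A.3 Proof of Theorem 5.1

**Step 1.** We encode the circuit problem. Every coupling of its marginals lifts to a coupling of uniform inputs $a,a'$. Hence $v$ is the minimum of $\mathbb E\bar\Gamma(a,a')$ over such couplings, where $\bar\Gamma(a,a')=\Gamma(S(a),S'(a'))$.

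Let $r=\lceil6/\varepsilon\rceil$. Build a circuit whose output gates are $o_j=\mathbf 1\{\bar\Gamma\ge j/r\}$ for $1\le j\le r$. Introduce a variable for every gate, and express each gate relation by clauses of length at most three. Repeat each of these clauses $r$ times, and add the unit clauses $\neg o_j$.

The correct gate values violate exactly $\lfloor r\bar\Gamma\rfloor\le r$ clauses. Any other values violate at least $r$ clauses. The resulting formula therefore satisfies $c_\Psi=\lfloor r\bar\Gamma\rfloor$.

Proposition 4.2, with total error at most $1$, gives a ramp cost $c$ such that

$$c\ge r\bar\Gamma(\operatorname{sgn}\xi,\operatorname{sgn}\eta)-1,\qquad|V(c)-rv|\le1.$$

Apply Proposition 4.1 with $\delta J\le1$, markers $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$, and an inverse-polynomial $\tau\le1/(2nr)$. Place the markers first. Choose an inverse-polynomial rational $\varepsilon'\le1/\omega$.

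**Step 2.** We prove (i). By Proposition 4.1(a) and (b), the lift of an $\varepsilon'$-optimal coupling has $\mathbb Ec\le V(c)+3$. Consequently,

$$\mathbb E\bar\Gamma(\operatorname{sgn}\xi,\operatorname{sgn}\eta)\le v+5/r.$$

On each side, the markers are independent centered Gaussians, so their signs are exactly uniform. Each marker sign differs from the corresponding latent sign with probability $\pi^{-1}\arctan\tau\le\tau$. Using the marker signs increases the expected cost by at most $2n\tau\le1/r$. This proves (i).

**Step 3.** We prove (ii). If $|\widehat W-W_\phi|\le\varepsilon'$, then

$$|(\omega\widehat W-\beta)/r-v|\le3/r.$$

By Appendix A.1, $\omega$ and $\beta$ are explicit expressions in polynomially bounded rationals and the fixed constants $\Phi(0)$, $\Phi'(0)$, $\Phi''(0)$, $1/\Phi'''(0)$ and $\mathbb E\phi(g)$, where $g\sim N(0,1)$. The derivatives of $\Phi$ are integrals of finite differences of $\phi$ in dimension at most four. By (4), Riemann sums compute all these constants to inverse-polynomial accuracy in polynomial time, after truncating the Gaussian integral. We can therefore keep the numerical error below $1/r$. ∎

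### A.4 Proof of Theorem 5.2

On $K$-regular pairs, $0\le W_\phi\le C_Kd$. It therefore suffices to prove the additive statement and then decrease $\varepsilon$.

**Step 1.** We treat general $\phi$. There is $\gamma>0$ for which the following problem is NP-hard (Feige, 1998). Given a 3-CNF formula in which each variable occurs in five clauses, distinguish the satisfiable case from the case in which every assignment violates at least $\gamma|\Psi|$ clauses.

Apply Proposition 4.2 without input bits, so that $J=7|\Psi|$. Then apply Proposition 4.1 without markers. For sufficiently small constant error parameters,

$$|\omega W_\phi(\mu,\nu)-\beta-c_\Psi|\le\gamma|\Psi|/4,\qquad d=7N|\Psi|.$$

The numbers $N,\omega,\tau$ can be chosen independently of $\Psi$.

Every form involves boundedly many latent coordinates, and every latent coordinate occurs in boundedly many forms. Thus $P$ and $Q$ have bounded entries and boundedly many nonzero entries in each row and column. Their operator norms are bounded and $\tau$ is constant, so both Gaussians are $K$-regular for a fixed $K$.

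The offset $\beta$ is a sum of $J$ numbers from a fixed finite list, determined by the coefficient patterns of the ramps. Fixed rational approximations to this list and to $\omega$ suffice for the reduction, so $\phi$ need not be computable. For small $\varepsilon$, an estimate of $W_\phi$ within $\varepsilon d$ determines $c_\Psi$ with error less than $\gamma|\Psi|/2$. This proves the first assertion.

For the rest of the proof, $\phi$ is even. We give a second reduction whose forms have no constant term.

**Step 2.** We extract a biquadratic cost. Let $H(t,s)=\mathbb E\phi(t+\sqrt s\,g)$ with $g\sim N(0,1)$. For $s>0$, this function is even and entire in $t$, and $\partial_sH=\frac12\partial_t^2H$.

Suppose $\partial_t^4H(0,s)=0$ for every $s>0$. Differentiating in $s$ shows that all even $t$-derivatives of order at least four vanish at $t=0$. Then every $H(\cdot,s)$ is quadratic, and so is $\phi$, a contradiction. We can therefore fix a rational $\theta>0$ such that $\Phi=H(\cdot,\theta^2)$ has $\Phi''''(0)\ne0$. Put $\varsigma=\operatorname{sgn}\Phi''''(0)$.

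The derivatives of $\Phi$ have polynomial growth. For linear forms $u(\xi),v(\eta)$ of size at most $2$ and $0<\lambda\le1$,

$$\Phi(\lambda(u+v))+\Phi(\lambda(u-v))=\text{split}+\tfrac12\Phi''''(0)\lambda^4u^2v^2+R,\qquad\mathbb E|R|\le C\lambda^6.$$

Introduce new source coordinates $\xi''_1,\dots,\xi''_M$ and define

$$\Delta_M=\sup_t\ (1+|t|)^{-\alpha-1}\Big|\frac1M\sum_{j=1}^M\phi(t+\theta\xi''_j)-\Phi(t)\Big|.$$

The random function $t\mapsto(1+|t|)^{-\alpha-1}\phi(t+\theta g)$ belongs to the separable Banach space $C_0(\mathbb R)$ and has square-integrable norm. The law of large numbers in that space gives $\|\Delta_M\|_{L^2}\to0$.

Replace $\Phi$ by this empirical average. By the Cauchy–Schwarz inequality, we obtain a $\phi$-sum $F$ with $2M$ linear forms such that

$$\frac{2F}{|\Phi''''(0)|\lambda^4M}=\varsigma u^2v^2+\text{split}+R',\qquad\mathbb E|R'|\le C\big(\lambda^2+\lambda^{-4}\|\Delta_M\|_{L^2}\big).\tag{8}$$

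This holds under every latent coupling, including those in which $\eta$ depends on the new coordinates. Choosing $\lambda$ and then $M$ makes the error arbitrarily small.

**Step 3.** We establish a scalar rigidity estimate. Let $p^*$ be the minimum of $\mathbb E[\varsigma g^2g'^2]$ over couplings of two scalar standard Gaussians. By uniqueness of one-dimensional quadratic OT, applied to the squares, this minimum is attained exactly when $|g'|=\rho(|g|)$ almost surely. Here $\rho$ is the identity if $\varsigma=-1$. If $\varsigma=1$, it is the decreasing map that preserves the law of $|g|$. Set

$$\bar\kappa=\mathbb E\big[|g|\rho(|g|)\big]>0,\qquad D=|g|\cdot\big||g'|-\rho(|g|)\big|.$$

The set of couplings is weakly compact. Both $\mathbb ED^2$ and $\mathbb E[g^2g'^2]$ are continuous on it, because the integrands are uniformly integrable and are continuous outside the null set $\{g=0\}$. On the compact subset where $\mathbb ED^2\ge\delta^2$, the excess over $p^*$ has a positive lower bound. Hence, for every $\delta\in(0,1)$, there is a positive integer $A$ such that all couplings satisfy

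$$\mathbb ED^2\le\delta^2+\delta A\big(\mathbb E[\varsigma g^2g'^2]-p^*\big).\tag{9}$$

**Step 4.** We encode a cut. For some $\gamma>0$, it is NP-hard to approximate the maximum cut $\mathrm{MC}$ of a graph of maximum degree three within $\gamma|E|$, where $E$ is its edge set (Alimonti & Kann, 2000).

Give each vertex $i$ blocks $\xi^i,\eta^i\in\mathbb R^m$, where $m=\lceil\delta^{-2}\rceil$. Put

$$\kappa_i=\frac1m\sum_r\xi^i_r\eta^i_r,\qquad p_i=\frac\varsigma m\sum_r(\xi^i_r\eta^i_r)^2.$$

To an edge $ij$, assign

$$G_{ij}=\frac\varsigma{2m^2}\sum_{r,s=1}^m\sum_{e=\pm1}(\xi^i_r+e\xi^j_s)^2(\eta^i_r+e\varsigma\eta^j_s)^2+A(p_i+p_j).$$

Expanding the squares gives

$$G_{ij}=4\kappa_i\kappa_j+(A+1)(p_i+p_j)+\frac\varsigma{m^2}\big(|\xi^i|^2|\eta^j|^2+|\xi^j|^2|\eta^i|^2\big).\tag{10}$$

Under every latent coupling, the last term has expectation $2\varsigma+O(\delta)$.

Let $\hat\kappa_i$ be the projection of $\kappa_i$ onto $[-\bar\kappa,\bar\kappa]$. Write $D_r$ for the value of $D$ at $(\xi^i_r,\eta^i_r)$. Then

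$$|\kappa_i|\le\frac1m\sum_r|\xi^i_r|\rho(|\xi^i_r|)+\frac1m\sum_rD_r.$$

The first average has mean $\bar\kappa$ and variance $O(1/m)$. By (9), the number $z_i=\|\kappa_i-\hat\kappa_i\|_{L^2}$ therefore satisfies

$$z_i^2\le C\delta^2+2\delta A(\mathbb Ep_i-p^*).$$

Since $\|\kappa_i\|_{L^2}\le\sqrt3$ and $4\sqrt3z\le24\delta+z^2/(2\delta)$,

$$4|\mathbb E\kappa_i\kappa_j-\mathbb E\hat\kappa_i\hat\kappa_j|\le4\sqrt3(z_i+z_j)\le C\delta+A(\mathbb Ep_i+\mathbb Ep_j-2p^*).$$

Insert this into (10) and use $\mathbb Ep_i,\mathbb Ep_j\ge p^*$. With $\beta_0=2(A+1)p^*+2\varsigma$, we obtain

$$\mathbb EG_{ij}\ge\beta_0+4\mathbb E\hat\kappa_i\hat\kappa_j-C\delta,$$

where $C$ does not depend on $A$ or $\delta$. A multilinear function on a cube attains its minimum at a vertex, so

$$\sum_{ij\in E}\hat\kappa_i\hat\kappa_j\ge\bar\kappa^2(|E|-2\,\mathrm{MC}).$$

Conversely, let signs $e_i$ describe a maximum cut, and put $\eta^i_r=e_i\operatorname{sgn}(\xi^i_r)\rho(|\xi^i_r|)$. This is a latent coupling with $\mathbb Ep_i=p^*$ and $\mathbb E\kappa_i\kappa_j=\bar\kappa^2e_ie_j$ on every edge. Combining the two bounds gives

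$$\Big|V\Big(\sum_{ij\in E}G_{ij}\Big)-\beta_0|E|-4\bar\kappa^2(|E|-2\,\mathrm{MC})\Big|\le C\delta|E|.\tag{11}$$

**Step 5.** We realize this cost by centered Gaussians. Fix $\delta$ sufficiently small compared with $\gamma\bar\kappa^2$. Each $2m^2G_{ij}$ is a sum of a fixed number of terms $\varsigma u^2v^2$, with repetitions. Replace them using (8), with common parameters, separate auxiliary coordinates, and total error at most $\delta$ in each $G_{ij}$.

Apply Lemma A.3 with a sufficiently small constant $\tau$. All forms are linear, so $b=0$. As in Step 1, the Gaussians are $K$-regular and $d$ is a fixed multiple of $|E|$. By (11), there are fixed constants $\omega>0$ and $\beta_1$ such that

$$|\omega W_\phi(\mu,\nu)-\beta_1|E|+8\bar\kappa^2\,\mathrm{MC}|\le C\delta|E|.$$

For small $\varepsilon$, an estimate of $W_\phi$ within $\varepsilon d$ thus determines $\mathrm{MC}$ within $\gamma|E|$. ∎

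### A.5 Proof of Corollary 5.3

Write $\|z\|=d^{-1/q}\|z\|_q$ and $w_p=d^{-1/q}W_{p,q}$. Constants here may depend on $p,q,K$. On $K$-regular pairs, $w_1\le w_p\le C$. We show that $w_p-w_1\to0$ uniformly as $d\to\infty$.

Fix $\delta\in(0,1)$. Take a coupling attaining $w_1$ and condition it on $\{\|X-Y\|\le w_1+\delta\}$. By Markov's inequality, this event has probability at least $\delta/C$. The conditional marginals therefore satisfy $\mu'\le C\mu/\delta$ and $\nu'\le C\nu/\delta$.

For a Gaussian $\mu$ with covariance at most $KI$, the inequality of Talagrand (1996) states that

$$W_{2,2}^2(\mu',\mu)\le2K\,\mathrm{KL}(\mu'\|\mu).$$

The right side is at most $2K\log(C/\delta)$. Let $D$ be the displacement in a coupling attaining the left side, and let $I$ be an independent uniform coordinate index. Then $\mathbb ED_I^2\le C_\delta/d$. Every fixed moment of $D_I$ is bounded independently of $d$, because $\mu'\le C\mu/\delta$. With $r=\max\{p,q\}$,

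$$\mathbb E\|D\|^r\le\mathbb E|D_I|^r\le(\mathbb ED_I^2)^{1/2}(\mathbb E|D_I|^{2r-2})^{1/2}\le C_\delta d^{-1/2}.$$

The same argument applies to $\nu'$. The triangle inequality gives

$$w_p(\mu,\nu)\le w_1(\mu,\nu)+\delta+C_\delta d^{-1/(2r)}.$$

Hence $w_p=w_q+o(1)$ uniformly. This proves the assertion for $q=2$. For $q\ne2$, apply Theorem 5.2 to $\phi=|t|^q$, for which $W_\phi=d\,w_q^q$. Instances of the cut problem that give bounded $d$ can be solved by enumeration. ∎

### A.6 Proof of Theorem 5.5

By Goldreich & Levin (1989), the assumption provides, for every even $n$, an efficiently computable permutation $f$ of $\{\pm1\}^n$ and an efficiently computable $\{\pm1\}$-valued predicate $\mathsf h$ with the following property. For uniform $a$, no polynomial-size circuit family predicts

$$\chi(a)=\mathsf h(f^{-1}(a))$$

with non-negligible advantage.

**Step 1.** We construct the Gaussians. Use source inputs $a_0=\operatorname{sgn}\xi_0$ and $a=\operatorname{sgn}(\xi_1,\dots,\xi_n)$, and the target input $a'_0=\operatorname{sgn}\eta_0$. Encode by gate clauses the requirement that a witness $s$ satisfy $f(s)=a$ and $a'_0=a_0\mathsf h(s)$. The resulting $c_\Psi$ vanishes if $a'_0=a_0\chi(a)$ and is at least $1$ otherwise.

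Apply Proposition 4.2 with total error $1/n$, and add the ramp cost

$$\Pi=\sigma(n|\eta_0-\xi_0|)+\sigma(n|\eta_0+\xi_0|)-1.$$

Call the sum $c_1$. We always have $\Pi\ge-1$, and $\Pi\le0$ when $|\eta_0|=|\xi_0|$. The coupling $\eta_0=\chi(a)\xi_0$ therefore shows that $V(c_1)\le1/n$.

On the event $\{|\xi_0|\ge1/n\}$, we have $\Pi=\sigma\big(n\big||\eta_0|-|\xi_0|\big|\big)$. Hence

$$c_1\ge\mathbf 1\{|\eta_0-\chi(a)\xi_0|\ge1/n\}-2\cdot\mathbf 1\{|\xi_0|<1/n\}.\tag{12}$$

Let $c_2$ be a copy of $c_1$ on new coordinates, with source and target exchanged. Apply Proposition 4.1 to $c=c_1+c_2$, with $\delta J=1/n$ and an inverse-polynomial $\tau\le1/n$. Use $k_0=nNJ$ markers for $\eta_0$, and $k_0$ markers for the corresponding source coordinate of $c_2$.

We have $n\le d\le\mathrm{poly}(n)$, and the means and covariances satisfy the stated bounds. Moreover,

$$\operatorname{Tr}\Sigma_\nu\le k_0(1+2\tau^2)+CNJ=k_0(1+o(1)).\tag{13}$$

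**Step 2.** We identify the marker coordinates under an optimal coupling. By Proposition 4.1, its lift satisfies $\mathbb Ec\le V(c)+2/n\le4/n$. Inequality (12) and its counterpart for $c_2$ give

$$\mathbb P\big(|\eta_0-\chi(a)\xi_0|\ge1/n\big)=O(1/n).$$

The fourth moments are bounded, so $\|\eta_0-\chi(a)\xi_0\|_{L^2}\to0$. Uniformly over the target markers $j$,

$$\|Y_j-\chi(a)\xi_0\|_{L^2}\to0.\tag{14}$$

**Step 3.** We turn an accurate circuit into a predictor. Suppose that, for some $\gamma>0$, a polynomial-size family has $\mathrm{UVP}\le100(1-3\gamma)$ for infinitely many $n$. By (13), for all large such $n$, some target marker satisfies $\mathbb E(\widehat T_j(X)-Y_j)^2\le1-2\gamma$. By (14),

$$\mathbb E\big(\widehat T_j(X)-\chi(a)\xi_0\big)^2\le1-\gamma.$$

Thus $\|\widehat T_j(X)\|_{L^2}\le2$. Put $U=\xi_0\widehat T_j(X)$. Expanding the square and applying Hölder's inequality give

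$$\mathbb E[\chi(a)U]\ge\gamma/2,\qquad\|U\|_{L^{3/2}}\le2\|\xi_0\|_{L^6}.$$

For a constant $A=A(\gamma)$, the truncation $\widehat U$ of $U$ to $[-A,A]$ consequently satisfies $\mathbb E[\chi(a)\widehat U]\ge\gamma/4$.

Given $a$, sample $\xi_i=a_i|g_i|$ for $1\le i\le n$, with independent standard Gaussians $g_i$. Sample all other source coordinates and $\zeta$ independently. Compute $X=P\xi+\tau\zeta$ and $\widehat U$, and output $+1$ with probability $(1+\widehat U/A)/2$, and $-1$ otherwise. For uniform $a$, the pair $(\xi,X)$ has the same law as in the lift. The output therefore equals $\chi(a)$ with probability at least $1/2+\gamma/(8A)$.

Finite precision changes this probability by $o(1)$. Indeed, each $X_j$ has density at most $1/\tau$, and the circuit reads only polynomially many digits. Sampling with polynomially many additional digits leaves its rounded input unchanged except with exponentially small probability.

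Fixing the random bits by averaging gives polynomial-size circuits with constant advantage for infinitely many $n$. This contradicts the choice of $\chi$. Applying the same argument to $c_2$ proves the backward statement. ∎
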